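\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{parskip}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Rejection Boundaries and Sharp Truncation Rates\\ in the Experiment-rich Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When hypotheses are plentiful and observations are scarce, an experimenter has to decide when to give up on an experiment. Schmit, Shah and Johari showed that rejection thresholds minimize the expected time to a Bayesian discovery, and that the problem truncated at $k$ observations per experiment converges to the original one. We locate these thresholds and determine the rate of convergence. Let $T^*$ be the optimal expected time. For every one-parameter exponential family and every prior, truncation at $k>T^*$ loses at most a factor $(1-e^{1-k/T^*})^{-1}$. The continuation region has asymptotically bounded width. For priors with no gap at the target effect size, this width is $\sigma\sqrt{T^*}+O(1)$, where $\sigma^2$ is the variance of an observation at the target. Unless truncation is eventually lossless, its error for such priors decays with exponent asymptotic to $\pi^2/(2T^*)$ for large $T^*$. For continuous outcomes we find the limiting width and the exponent exactly, for every prior. In the conjugate normal model we also determine $T^*$, and the width at every sample size, up to factors that depend only on the error level.
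\end{abstract}

\section{Introduction}

An A/B testing platform often has more ideas to test than traffic to test them with. Each observation spent on a doubtful idea is then withheld from a fresh one. \citet{ssj} call this the \emph{experiment-rich regime}. In their model, infinitely many experiments have effects drawn from a common prior. The aim is to find, with as few observations as possible, one whose effect is at least $s$ with posterior probability above $1-\alpha$.

Their main result (Theorems 4 and 5 of their paper) describes the optimal policy. An experiment is accepted when its sufficient statistic $S_n$ exceeds a threshold $a_n$, and rejected when $S_n$ falls below a threshold $r_n$. To compute $r_n$, they allow each experiment at most $k$ observations. The resulting costs $T_k^*$ and thresholds $r_n^k$ satisfy
\[
T_k^*\to T^*,\qquad r_n^k\to r_n\qquad(k\to\infty).
\]
This result is qualitative. It does not say where $r_n$ lies, and it gives no guarantee for any policy computed with a finite $k$. Our contribution is a quantitative version, with matching upper and lower bounds.

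Section~\ref{sec:model} fixes the model. Section~\ref{sec:optimal} contains the general results. We first prove that
\[
T^*\le T_k^*\le \frac{T^*}{1-e^{1-k/T^*}}\qquad(k>T^*),
\]
whatever the family, the prior, $s$ and $\alpha$ (Theorem~\ref{thm:finite}). We then identify the limiting width $a_n-r_n$ of the continuation region (Theorem~\ref{thm:width}). For a prior with no gap at $s$, it is the height at which a driftless CUSUM chart has average run length $T^*$. The width in turn determines the exact exponential rate of $T_k^*-T^*$ for continuous outcomes (Theorem~\ref{thm:exact}). For priors with no gap and large $T^*$, the exponent is asymptotic to $\pi^2/(2T^*)$ in every family, including discrete ones (Theorem~\ref{thm:universal}).

Section~\ref{sec:case} treats the two conjugate models used by \citet{ssj}. For the normal model we give the order of $T^*$ and of $a_n-r_n$, uniformly in the prior and in $n$. For both models we verify that the lower bounds on the truncation error apply.

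The proofs are collected in the appendix.

\subsection{Related work}

The closest work is \citet{ssj}. We know of no later rate or boundary estimate for their problem with a general prior. For two-point priors the optimal policy is known: sample the experiment most likely to be good. \citet{ck} prove this for Bernoulli outcomes and \citet{krz} for arbitrary densities. \citet{lai} obtain the CUSUM rule of \citet{page} for a closely related objective. A two-point problem appears below as a limit, and we rederive the part of its solution that we need.

The ratio of expected cost to success probability that we use is an undiscounted Gittins index, called the \emph{grade} by \citet{dtw}. It also governs restarts of randomized algorithms \citep{lsz}. Bounds on a different Gaussian index, for finite-horizon bandits, are given by \citet{lattimore}.

For a single Bayesian test of the sign of a Brownian drift, \citet{ev} determine how the long-run stopping boundaries depend on a general prior. We borrow their idea of following the posterior along a level curve to a time-homogeneous limit. \citet{ew} study such level curves in discrete-time exponential families. Neither paper considers search over many experiments.

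Two further tools are classical. The tail estimate behind Theorem~\ref{thm:finite} is the one for lifetimes that are new better than used in expectation; see \citet{klefsjo}. The block argument behind Theorem~\ref{thm:universal} follows \citet{mogulskii}.

\section{Model and objective}
\label{sec:model}

We use the model of \citet{ssj}, and identify each outcome with its sufficient statistic.

{\bf Experiments and outcomes}. Let $F_\mu(dy)=e^{\mu y-A(\mu)}\nu(dy)$ be a nondegenerate exponential family, with $\mu$ in an open interval $\Theta$. The effects $\mu_1,\mu_2,\dots$ are drawn independently from a known prior $\Pi$ on $\Theta$. At each step a policy uses the past data to select an experiment $i$, and observes a fresh draw from $F_{\mu_i}$.

{\bf Discoveries}. Experiment $i$ is a \emph{discovery} once the posterior probability of $\{\mu_i<s\}$ is less than $\alpha$. We assume $0<\alpha<\Pi(\mu<s)<1$.

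{\bf Objective}. Let $T^*$ be the smallest expected number of observations up to the first discovery. Let $T_k^*$ be the same quantity when no experiment may receive more than $k$ observations.

{\bf Normalization}. Let $\theta_-$ be the top of the support of $\Pi$ restricted to $\{\mu<s\}$, and $\theta_+$ the bottom of the support of $\Pi$ restricted to $\{\mu\ge s\}$. We call the prior \emph{gapless} if $\theta_-=\theta_+$. Any prior with a positive density near $s$ is gapless.

If there is a gap, moving $s$ inside it changes nothing, so we move $s$ to the point where $A'(s)(\theta_+-\theta_-)=A(\theta_+)-A(\theta_-)$. In both cases we then replace $\mu$ by $\mu-s$ and each outcome $Y$ by $Y-A'(s)$. This leaves $T^*$, $T_k^*$ and $a_n-r_n$ unchanged, and lets us assume
\begin{equation}\label{eq:normal}
s=0,\qquad A(0)=A'(0)=0,\qquad A(\theta_-)=A(\theta_+)=:I\ge0 .
\end{equation}
Thus $F_0$ has mean zero, and we write $\sigma^2$ for its variance. Gapless priors have $I=0$. We call the family \emph{continuous} if $F_0$ has a Lebesgue density $f$ that is positive near $0$. Normal, exponential and gamma outcomes are examples.

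{\bf States}. The interval $\cC=\{y:F_0(Y\le y)>0,\ F_0(Y\ge y)>0\}$ contains almost every outcome and a neighborhood of $0$. By Chernoff's bound, $\mu y-A(\mu)$ is bounded above in $\mu$ for each $y\in\cC$. An experiment is in state $(n,x)$, with $x\in n\cC$, if its first $n$ outcomes have sum $S_n=x$. Its posterior is then
\[
\Pi_{n,x}(d\mu)=\frac{e^{\mu x-nA(\mu)}\,\Pi(d\mu)}{Z_n(x)},\qquad
Z_n(x)=\int e^{\mu x-nA(\mu)}\,\Pi(d\mu).
\]
The probability $\Pi_{n,x}(\mu<0)$ is continuous and strictly decreasing in $x$. So the state is a discovery exactly when $x>a_n$, where
\[
a_n=\sup\{x\in n\cC:\Pi_{n,x}(\mu<0)\ge\alpha\}.
\]
We write $\P_\mu$ for the law of independent draws from $F_\mu$, and $\P_\xi$ for its mixture over a prior $\xi$. We abbreviate $\P=\P_\Pi$ and $\P_{n,x}=\P_{\Pi_{n,x}}$. On the first $n$ outcomes, $d\P/d\P_0=Z_n(S_n)$.

\section{Optimal policy}
\label{sec:optimal}

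We first put the optimal policy in a convenient form. We then bound the truncation error, locate the thresholds, and use their location to find the exact rate.

\subsection{Reduction to one experiment}

Take a prior $\xi$ and a boundary $h=(h_1,h_2,\dots)$. Let $W_j$ be the sum of the first $j$ outcomes, and $H=\min\{j\ge1:W_j>h_j\}$. A \emph{rule} is a stopping time $M$ of finite mean with $1\le M\le H$. For a \emph{prize} $\kappa>0$, define the value and the index
\[
\Gamma_\kappa(\xi,h)=\sup_M\bigl\{\kappa\,\P_\xi(M=H)-\E_\xi M\bigr\},\qquad
\gamma(\xi,h)=\inf_M\frac{\E_\xi M}{\P_\xi(M=H)} .
\]
A superscript $\ell$ restricts to rules with $M\le\ell$. For $x\le a_n$, the gains from continuing in the original and truncated problems are
\[
G_n(x)=\Gamma_{T^*}\bigl(\Pi_{n,x},(a_{n+j}-x)_j\bigr),\qquad
G_n^k(x)=\Gamma^{k-n}_{T_k^*}\bigl(\Pi_{n,x},(a_{n+j}-x)_j\bigr).
\]
The second is defined for $n<k$ and $T_k^*<\infty$. The next lemma restates the threshold structure found by \citet{ssj}.

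\begin{lemma}\label{lem:index}
We have $T^*=\gamma(\Pi,a)<\infty$ and $T_k^*=\gamma^k(\Pi,a)$. The functions $G_n$ and $G_n^k$ are nondecreasing. It is optimal to run experiments one after another, each for
\[
N=\min\{n\ge1:S_n>a_n\text{ or }G_n(S_n)\le0\}
\]
observations. The same holds in the truncated problem, with $G_n^k$ in place of $G_n$ and a forced stop at $k$.
\end{lemma}

The rejection threshold is $r_n=\inf\{x\le a_n:G_n(x)>0\}$, with $r_n=a_n$ if the set is empty. We define $r_n^k$ from $G_n^k$ in the same way. Let $p=\P(S_N>a_N)$, so that $\E N=pT^*$.

\subsection{A truncation bound for finite horizons}

\begin{theorem}\label{thm:finite}
For every family, prior, $s$ and $\alpha$, and every $k>T^*$,
\[
T^*\le T_k^*\le\frac{T^*}{1-e^{1-k/T^*}} .
\]
The truncated and optimal policies take the same action at a state $(n,x)$ with $n<k$, unless
\[
-(T_k^*-T^*)<G_n(x)\le T^*e^{1-(k-n)/T^*}.
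\]
\end{theorem}

This gives a certificate that does not require knowing $T^*$. Fix $\epsilon\le1/2$. Compute $T_k^*$ for $k=1,2,4,\dots$, for instance by the bisection method of \citet{ssj}, and stop when $k\ge T_k^*\log(e/\epsilon)$. Since $T^*\le T_k^*$, the theorem gives $T_k^*\le T^*/(1-\epsilon)$. It also shows that the procedure stops with $k\le4T^*\log(e/\epsilon)$.

The condition $k>T^*$ is tight up to an additive constant. Take Bernoulli outcomes whose success probability is $1/2$ or $q$ with equal prior weight, with the target between the two. Let $(1-\alpha)/\alpha=\frac34\,2^\ell$. No discovery is possible with fewer than $\ell$ observations, so $T^*_{\ell-1}=\infty$. For $q$ close to $1$, rejecting at the first failure shows that $T^*\le\ell+2$.

\subsection{Locating the rejection thresholds}

At a late state at distance $w\ge0$ below $a_n$, the posterior turns out to be close to
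\[
\xi_w\ \propto\ \alpha e^{-\theta_-w}\delta_{\theta_-}+(1-\alpha)e^{-\theta_+w}\delta_{\theta_+}.
\]
Let $\eta_w=\min\{j\ge1:W_j\notin[0,w]\}$, and define
\[
L(w)=\frac{\E_{\xi_w}\eta_w}{\P_{\xi_w}(W_{\eta_w}>w)} .
\]
For a gapless prior, $\xi_w=\delta_0$ and $L(w)$ is Page's formula for the average run length of a CUSUM chart with increments $F_0$ and height $w$. With $\sup\emptyset=0$, put
\[
b_-=\sup\{w\ge0:L(w)<T^*\},\qquad b_+=\sup\{w\ge0:L(w)\le T^*\}.
\]

\begin{theorem}\label{thm:width}
For every family and prior,
\[
b_-\le\liminf_{n\to\infty}(a_n-r_n)\le\limsup_{n\to\infty}(a_n-r_n)\le b_+<\infty .
\]
\begin{enumerate}
\item[(a)] If the family is continuous, then $b_-=b_+=:b$, so $r_n=a_n-b+o(1)$. If $T^*>L(0)$, then $b$ is the unique solution of $L(b)=T^*$. Otherwise $b=0$.
\item[(b)] If the prior is gapless, then
\[
\sigma\sqrt{T^*}-C_0\le b_-\le b_+\le\sigma\sqrt{T^*},
\]
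where $C_0$ depends only on $F_0$.
\end{enumerate}
\end{theorem}

In the gapless case, the prior and $\alpha$ therefore affect $b_\pm$ only through the number $T^*$.

\subsection{The exact rate of convergence}

The truncation error is controlled on both sides by experiments that outlast the horizon.

\begin{lemma}\label{lem:sandwich}
For every $k\ge1$,
\[
\E\Bigl[\min_{1\le n\le k}G_n(S_n);\,N>k\Bigr]\le T_k^*-T^*\le\frac{T^*\,\P(N>k)}{p-\P(N>k)},
\]
where the upper bound requires $\P(N>k)<p$. In particular, $T_k^*=T^*$ if and only if $\P(N>k)=0$.
\end{lemma}

We call the problem \emph{nonterminating} if $\P(N>k)>0$ for all $k$. In any other problem, truncation is lossless for large $k$.

For a continuous family, let $\rho\in[0,1)$ be the spectral radius of the operator
\[
\cK\varphi(x)=\int_0^b\varphi(y)f(x-y)\,dy
\]
on $C[0,b]$, with $b$ as in Theorem~\ref{thm:width}.

\begin{theorem}\label{thm:exact}
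Let the family be continuous and the prior arbitrary.
\begin{enumerate}
\item[(a)] If the problem is nonterminating, then
\[
\lim_{k\to\infty}(T_k^*-T^*)^{1/k}=e^{-I}\rho .
\]
\item[(b)] If $f>0$ on $\reals$, then $\limsup_{k\to\infty}|r_n^k-r_n|^{1/k}\le e^{-I}\rho$ for each $n\ge1$.
\end{enumerate}
\end{theorem}

When discoveries are expensive, the exponent takes a form that is the same for all families.

\begin{theorem}\label{thm:universal}
For every $F_0$ and $\epsilon>0$ there is a $T_0$ with the following property. For every $\alpha$ and every gapless prior such that $T^*\ge T_0$ and the problem is nonterminating,
\[
\exp\Bigl(-(1+\epsilon)\frac{\pi^2k}{2T^*}\Bigr)\le T_k^*-T^*\le\exp\Bigl(-(1-\epsilon)\frac{\pi^2k}{2T^*}\Bigr)
\]
for all sufficiently large $k$.
\end{theorem}

For these problems, the smallest horizon with error at most $\delta$ is therefore $(2/\pi^2+o(1))\,T^*\log(1/\delta)$, as first $\delta\to0$ and then $T^*\to\infty$. In particular, the exponent $k/T^*$ in Theorem~\ref{thm:finite} has the best possible order.

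\section{Case study: conjugate models}
\label{sec:case}

\subsection{The normal model}

Theorem~\ref{thm:width} describes the boundary for large $n$. In the normal model we can describe it for all $n$. Let the outcomes be $\mathcal N(\mu,1)$, with $s=0$ and prior $\mathcal N(m_0,1/n_0)$. Let $\alpha\le1/2$ and $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Then $a_n=z\sqrt{n+n_0}-n_0m_0$. We write $\asymp$ for equality up to positive factors that depend only on $\alpha$.

\begin{theorem}\label{thm:gauss}
Let $d_0=z-m_0\sqrt{n_0}$. Then
\[
T^*\asymp\frac{1+n_0\min(d_0^2,d_0^{-2})}{\Pi(\mu\ge0)} .
\]
If $T^*$ exceeds a constant that depends only on $\alpha$, then for every $n\ge1$,
\[
a_n-r_n\asymp\sqrt{(n+n_0)\log\Bigl(1+\frac{T^*}{n+n_0}\Bigr)} .
\]
\end{theorem}

The width thus has two phases. While $n+n_0$ is small compared with $T^*$, it is of order $\sqrt{n+n_0}$ times a shrinking logarithmic factor. After that it levels off at order $\sqrt{T^*}$.

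By comparison, the heuristic of \citet{ssj} with parameter $\beta<1/2$ has width $\Phi^{-1}(1-\beta)\sqrt n+O(1)$ in this model. Its distance from the optimal boundary is therefore unbounded. This is compatible with its good simulated performance, since few experiments run that long.

\subsection{Truncation is never lossless}

The lower bounds of Section~\ref{sec:optimal} apply to both conjugate models unless discoveries are cheap.

\begin{theorem}\label{thm:nonterm}
The problem is nonterminating in each of the following cases.
\begin{enumerate}
\item[(a)] The normal model above, if $T^*>2$.
\item[(b)] Bernoulli outcomes with target success probability $q$ and a beta prior with both parameters at least $1$, if $T^*$ exceeds a constant that depends only on $q$ and $\alpha$.
\end{enumerate}
\end{theorem}

For example, consider the beta-binomial model with large $T^*$. An old experiment is rejected once it trails the acceptance threshold by $\sqrt{q(1-q)T^*}+O(1)$ successes, and the truncation error obeys both bounds of Theorem~\ref{thm:universal}.

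\section{Conclusion}

For gapless priors, the optimal cost $T^*$ sets both scales of the optimal policy. The continuation region settles at a width of about $\sigma\sqrt{T^*}$. A driftless walk leaves such a region at a rate of about $\pi^2/(2T^*)$ per observation, and this is the rate at which truncation converges. For every prior, a horizon of order $T^*\log(1/\epsilon)$ gives a certified relative error $\epsilon$.

\paragraph{Further directions}
For discrete outcomes, our upper and lower exponents agree only as $T^*\to\infty$; we have not identified the exponent at fixed $T^*$. For the thresholds $r_n^k$ we prove an upper bound on the error and no lower bound. It would also be useful to extend Theorem~\ref{thm:gauss} beyond the normal model, and to find how its constants depend on $\alpha$.

\appendix
\section{Proofs}

\subsection{Proofs from Section~\ref{sec:optimal}}

We use two auxiliary lemmas, whose proofs are in Section~\ref{sec:lemmas}. An \emph{upward tilt} of $\xi$ is a probability measure proportional to $e^{u\mu}\xi(d\mu)$ with $u\ge0$.

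\begin{lemma}\label{lem:stop}
The following hold with or without a finite horizon.
\begin{enumerate}
\item[(a)] The value $\Gamma_\kappa$ is attained by stopping at the first $j\ge1$ at which $j=H$ or the remaining problem has value at most $0$. It has the sign of $\kappa-\gamma$.
\item[(b)] The value does not decrease if $h$ is lowered or $\xi$ is tilted upward.
\end{enumerate}
Moreover, $0\le\Gamma_\kappa-\Gamma_\kappa^\ell\le\kappa(\kappa+1)/\ell$.
\end{lemma}

\begin{lemma}\label{lem:posterior}
We have $a_{n+1}-a_n\to0$. Uniformly for $w$ in bounded subsets of $[0,\infty)$:
\begin{enumerate}
\item[(a)] $Z_n(a_n-w)=e^{-nI+o(n)}$;
\item[(b)] for fixed $\ell$, the laws of $\ell$ outcomes under $\P_{n,a_n-w}$ and under $\P_{\xi_w}$ are at total variation distance $o(1)$.
\end{enumerate}
\end{lemma}

Throughout, $D_n=a_n-S_n$ is the distance to the acceptance threshold.

\begin{proof}[Proof of Lemma~\ref{lem:index}]
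Lemma~\ref{lem:posterior} gives $a_n=o(n)$. Hence $\P(S_n>a_n)>0$ for large $n$, and $\gamma=\gamma(\Pi,a)$ is finite.

Take a policy whose discovery time $\tau$ has finite mean, and draw all outcomes in advance. Let $M_i$ be the number of observations of experiment $i$ up to time $\tau$, and $H_i$ the number it needs to become a discovery. Condition on the outcomes of all other experiments and on any randomization. Then $M_i$ is either identically zero or a rule, so $\E M_i\ge\gamma\,\P(M_i=H_i)$. Exactly one $i$ has $M_i=H_i$, and summing over $i$ gives $\E\tau\ge\gamma$.

By Lemma~\ref{lem:stop}(a), the optimal rule for the prize $\gamma$ has gain zero, so it attains the ratio $\gamma$. By Wald's identity, repeating it on fresh experiments takes expected time $\gamma$. Thus $T^*=\gamma$ and this rule is $N$. The truncated case is identical, with $M_i\le k$. Increasing $x$ lowers the boundary and tilts the posterior upward, so monotonicity follows from Lemma~\ref{lem:stop}(b).
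\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
The rule $N\wedge k$ has mean at most $pT^*$ and success probability at least $p-\P(N>k)$. This gives the upper bound.

Now take any rule $M\le k$, and extend it by continuing optimally after time $M$. Since $\Gamma_{T^*}(\Pi,a)=0$,
\[
T^*\,\P(M=H)-\E M+\E[G_M(S_M)^+;\,M<H]\le0 .
\]
On $\{N>k\}$ we have $M<H$ and $G_M(S_M)\ge\min_{1\le n\le k}G_n(S_n)>0$. Dividing by $\P(M=H)\le1$ and taking the infimum over $M$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Write $\kappa=T^*$ and $R(t)=\E(N-t)^+$. For an integer $j\ge0$, the conditional gain from continuing on $\{N>j\}$ is nonnegative. The prize is $\kappa$, so $R(j)\le\kappa\,\P(N>j)$. For $t\in(j,j+1)$ it follows that
\[
R(t)\le R(j)\le\kappa\,\P(N>t)=-\kappa R'(t).
\]
Hence $R(t)\le e^{-t/\kappa}\,\E N$. For $t\ge\kappa$,
\begin{equation}\label{eq:tail}
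\P(N>t)\le\frac1\kappa\int_{t-\kappa}^t\P(N>u)\,du\le\frac{R(t-\kappa)}{\kappa}\le\frac{\E N}{\kappa}\,e^{1-t/\kappa}.
\end{equation}
Since $\E N=p\kappa$, the first claim follows from Lemma~\ref{lem:sandwich}.

Raising the prize from $T^*$ to $T_k^*$ raises any gain by at most $T_k^*-T^*$, so
\begin{equation}\label{eq:Gup}
G_n^k(x)\le G_n(x)+T_k^*-T^* .
\end{equation}
If $G_n(x)>0$, let $N'$ be the optimal rule from $(n,x)$. Truncating it gives
\begin{equation}\label{eq:Glow}
G_n^k(x)\ge G_n(x)-\kappa\,\P_{n,x}(N'>k-n).
\end{equation}
The proof of \eqref{eq:tail} applies to $N'$, whose mean is at most $\kappa$. So $\P_{n,x}(N'>t)\le e^{1-t/\kappa}$ for all $t\ge0$. The second claim now follows from \eqref{eq:Gup} and \eqref{eq:Glow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
\emph{The limit problem.} Let $g_\kappa(w)=\Gamma_\kappa(\xi_w,w)$, with the constant boundary $w\ge0$. By Lemma~\ref{lem:stop}(b), $g_\kappa$ is nonincreasing. Since $A(\theta_-)=A(\theta_+)$, the posterior after $j$ outcomes is $\xi_{w-W_j}$, and the remaining problem has value $g_\kappa(w-W_j)$.

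Take $\kappa=\gamma(\xi_w,w)$, so that $g_\kappa(w)=0$. Then $g_\kappa\ge0$ on $[0,w]$ and $g_\kappa\le0$ on $(w,\infty)$. So the rule $\eta_w$ takes an optimal action in the Bellman equation at every step. It has finite mean and $g_\kappa$ is bounded, so its gain is $g_\kappa(w)=0$. This proves
\[
\gamma(\xi_w,w)=L(w).
\]
Hence for every prize, $g_\kappa(w)$ has the sign of $\kappa-L(w)$, and $L$ is nondecreasing. Wald's identity, applied given $\mu$, yields $w\,\P_{\xi_w}(W_{\eta_w}>w)\le\E_{\theta_+}[Y^+]\,\E_{\xi_w}\eta_w$. Thus $L(w)\to\infty$ and $b_+<\infty$.

\emph{Convergence.} Let $\kappa=T^*$, and fix $0<\epsilon<w$ and $\ell$. Seen from the state $(n,a_n-w)$, the boundary is $w+a_{n+j}-a_n$. For large $n$ it lies in $[w-\epsilon,w+\epsilon]$ for all $j\le\ell$. Payoffs up to horizon $\ell$ are bounded. So by Lemma~\ref{lem:posterior}(b), the horizon-$\ell$ value of this state lies between $\Gamma^\ell_\kappa(\xi_w,w+\epsilon)-o(1)$ and $\Gamma^\ell_\kappa(\xi_w,w-\epsilon)+o(1)$. Let $n\to\infty$ and then $\ell\to\infty$. Lemma~\ref{lem:stop} gives
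\begin{equation}\label{eq:Gconv}
g_\kappa(w+\epsilon)\le\liminf_nG_n(a_n-w)\le\limsup_nG_n(a_n-w)\le g_\kappa(w-\epsilon).
\end{equation}
For small $\epsilon$, the left side is positive if $w<b_-$, and the right side is negative if $w>b_+$. This proves the first claim.

\emph{Part (a).} Let $w'<w$ and $\kappa=L(w)$. Under $\xi_w$, lower the boundary to $w'$ and replace $\eta_w$ by $\eta_{w'}$. The payoff does not fall on any path. It rises strictly if the walk enters $(w',w]$ before leaving $[0,w]$. This has positive probability because $f>0$ near $0$. So $g_\kappa(w')\ge\Gamma_\kappa(\xi_w,w')>0$, that is, $L(w')<L(w)$. Also, $W_j\ne w$ almost surely for every $j\ge1$, so $L$ is continuous by dominated convergence. Part (a) follows.

\emph{Part (b).} Here all probabilities are under $\P_0$, and constants depend only on $F_0$. Write $\eta=\eta_w$ and $q_w=\P_0(W_\eta>w)$. Wald's identities give
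\[
\E_0W_\eta^+=\E_0W_\eta^-,\qquad\sigma^2\,\E_0\eta=\E_0W_\eta^2\ge w^2q_w .
\]
So $\sigma^2L(w)\ge w^2$, and $b_+\le\sigma\sqrt{T^*}$.

For the other direction we use two classical facts. A centered walk whose steps have all moments has ladder heights with all moments \citep{doney}. By the overshoot inequality of \citet{lorden}, applied to the ladder heights, the overshoot $O_x$ at the first passage above $x$ then satisfies $\sup_{x\ge0}\E_0O_x^2<\infty$.

Let $U$ be the absolute value of the first negative $W_j$. Then $W_\eta^-\le U$, so $q_w\le\E_0U/w$. Let $V=(W_\eta-w)^+$, so that $V\le O_w$. Conditioning on the exit from $[0,w/2]$ gives
\[
\E_0V\le\E_0[O_{w/2};\,O_{w/2}>w/2]+q_{w/2}\sup_x\E_0O_x\le C/w .
\]
Next, $wq_w+\E_0V=\E_0W_\eta^-\ge\E_0Y^->0$. Hence $q_w\ge c/w$ for large $w$. Finally,
\[
\sigma^2\,\E_0\eta\le w^2q_w+2w\,\E_0V+\E_0V^2+\E_0U^2\le w^2q_w+C' .
\]
Thus $\sigma^2L(w)\le(w+C_0)^2$ for large $w$. Since $L$ is nondecreasing, this holds for all $w$ after enlarging $C_0$. So $b_-\ge\sigma\sqrt{T^*}-C_0$.
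\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{An eigenfunction.} Suppose first that $b>0$. Translation is continuous in $L^1$, so $\cK$ is compact by the Arzel\`a--Ascoli theorem. The function $\cK1$ is continuous and positive on $[0,b]$, so $\rho>0$. By the Krein--Rutman theorem, a compact positive operator on $C[0,b]$ with spectral radius $\rho>0$ has a nonzero eigenfunction $\varphi\ge0$ with eigenvalue $\rho$. Since $f>0$ near $0$, the zero set of $\varphi$ is both open and closed in $[0,b]$. Hence $\varphi>0$.

Extend $\varphi$ to $\reals$ by the formula $\varphi=\cK\varphi/\rho$. The extension is bounded and uniformly continuous, and it is bounded away from zero near $[0,b]$. Fix $\epsilon>0$. For small enough $\delta>0$,
\begin{equation}\label{eq:eig}
\Bigl|\int_0^{b'}\varphi(y)f(x+d-y)\,dy-\rho\varphi(x)\Bigr|\le\epsilon\varphi(x)
\end{equation}
whenever $x\in[0,b+\delta]$, $|d|\le\delta$ and $|b'-b|\le\delta$. Indeed, the integral differs from $\rho\varphi(x+d)$ by at most $\|\varphi\|_\infty$ times the $F_0$-mass of an interval of length $\delta$. If $b=0$, then $\rho=0$ and \eqref{eq:eig} holds with $\varphi=1$.

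\emph{Upper bound.} Choose $n_1$ such that $|a_{n+1}-a_n|\le\delta$ and $a_n-r_n\le b+\delta$ for all $n\ge n_1$. Under $\P_0$, given $D_n=x$, the density of $D_{n+1}$ at $y$ is $f(x+a_{n+1}-a_n-y)$. Iterating \eqref{eq:eig} gives, uniformly in the position at time $n_1$,
\[
\P_0\bigl(D_n\in[0,b+\delta]\text{ for }n_1\le n\le k\mid D_{n_1}\bigr)\le C(\rho+\epsilon)^k .
\]
This event contains $\{N>k\}$. On it, $Z_k(S_k)=e^{-kI+o(k)}$ by Lemma~\ref{lem:posterior}(a). Changing measure and letting $\epsilon\to0$ gives $\limsup_k\P(N>k)^{1/k}\le e^{-I}\rho$. By Lemma~\ref{lem:sandwich}, the same bound holds for $T_k^*-T^*$.

\emph{Lower bound.} We may assume $b>0$, $\epsilon<\rho$ and $\delta<b$. By \eqref{eq:Gconv}, after increasing $n_1$, there is a $c>0$ such that $G_n(S_n)\ge c$ whenever $n\ge n_1$ and $D_n\in[0,b-\delta]$. The problem is nonterminating, so after decreasing $c$ the event
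\[
E=\Bigl\{N>n_1,\ \min_{1\le n\le n_1}G_n(S_n)\ge c\Bigr\}
\]
has positive probability under $\P$, and hence under $\P_0$. On $E$ we have $D_{n_1}\in[0,b+\delta]$. Iterating \eqref{eq:eig} with $b'=b-\delta$ gives
\[
\P_0\bigl(E,\ D_n\in[0,b-\delta]\text{ for }n_1<n\le k\bigr)\ge c'(\rho-\epsilon)^k .
\]
On this event $N>k$ and $\min_{1\le n\le k}G_n(S_n)\ge c$. Changing measure and applying Lemma~\ref{lem:sandwich} gives $T_k^*-T^*\ge e^{-kI+o(k)}(\rho-\epsilon)^k$. This proves (a).

\emph{Thresholds.} Now $\cC=\reals$, and $n$ is fixed. The posterior probability of $\{\mu\ge0\}$ is a martingale. So the chance of a discovery from $(n,x)$ is at most $\Pi_{n,x}(\mu\ge0)/(1-\alpha)$. This tends to $0$ as $x\to-\infty$, so $r_n$ is finite.

The Bellman equation reads $G_n(x)=-1+\E_{n,x}v_x(Y)$. Here $v_x(y)=T^*$ for $y>a_{n+1}-x$, and $v_x(y)=G_{n+1}(x+y)^+\le T^*-1$ otherwise. Thus $v_x(y)-\ind(y>a_{n+1}-x)$ is nondecreasing in $y$. For $x<x'$ we also have $v_{x'}\ge v_x$, and $Y$ is stochastically larger under $\P_{n,x'}$. Therefore
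\begin{align*}
G_n(x')-G_n(x)&\ge\P_{n,x'}(Y>a_{n+1}-x)-\P_{n,x}(Y>a_{n+1}-x)\\
&=\int_x^{x'}\mathrm{Cov}_{\Pi_{n,u}}\bigl(\mu,\,F_\mu(Y>a_{n+1}-x)\bigr)\,du .
\end{align*}
The covariance is that of two strictly increasing functions of $\mu$. It is positive and jointly continuous in $(u,x)$, so it is at least some $c_n>0$ on $[r_n-1,a_n]^2$. Hence
\begin{equation}\label{eq:slope}
|G_n(x)|\ge c_n|x-r_n|\qquad\text{for }x\in[r_n-1,a_n],
\end{equation}
and $G_n(x)$ has the sign of $x-r_n$ when $x\ne r_n$.

Let $\Delta_k$ be the larger of $T_k^*-T^*$ and $T^*\sup_{x\in[r_n,a_n]}\P_{n,x}(N'>k-n)$. The upper bound above applies from these states too, with $n_1>n$ and likelihood ratio $Z_k(S_k)/Z_n(x)$. So $\limsup_k\Delta_k^{1/k}\le e^{-I}\rho$. By \eqref{eq:Gup}, \eqref{eq:Glow}, \eqref{eq:slope} and the monotonicity of $G_n^k$, we have $|r_n^k-r_n|\le\Delta_k/c_n$ for large $k$.
\end{proof}

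\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Write $\kappa=T^*$ and $B=\sigma\sqrt\kappa$. Fix $\delta\in(0,1/10)$ and $t>0$, and put $\ell=\lceil t\kappa\rceil$. Below, $\kappa$ is large in terms of $F_0$, $\delta$ and $t$ only, while $n$ is large in terms of the whole problem. By Theorem~\ref{thm:width}(b) and \eqref{eq:Gconv}, there is a $c>0$ such that for large $n$,
\begin{equation}\label{eq:strip}
a_n-r_n\le B+1,\qquad G_n(a_n-w)\ge c\quad\text{for }0\le w\le(1-\delta)B .
\end{equation}
For large $n$ we also have $|a_{n+j}-a_n|\le1$ for all $j\le\ell$. Since $I=0$, passing between $\P$ and $\P_0$ on events contained in $\{N>k\}$ costs a factor $e^{o(k)}$.

Let $X$ be a standard Brownian motion. Let $\beta_+(t)$ be the probability that its range on $[0,t]$ is at most $1$, and let
\[
\beta_-(t)=\inf_{x\in[1/3,2/3]}\P\bigl(2\delta<x+X_u<1-2\delta\text{ for }u\le t,\ \tfrac25<x+X_t<\tfrac35\bigr).
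\]
The law of the range \citep{feller51} and the sine series for Brownian motion killed outside an interval give
\begin{equation}\label{eq:bm}
\frac{\log\beta_+(t)}t\to-\frac{\pi^2}2,\qquad
\frac{\log\beta_-(t)}t\to-\frac{\pi^2}{2(1-4\delta)^2}\qquad(t\to\infty).
\end{equation}

\emph{Upper bound.} On $\{N>k\}$, the walk has range at most $B+2$ over every late block of $\ell$ steps before $k$. By Donsker's theorem, for large $\kappa$ each block has this property with $\P_0$-probability at most $2\beta_+(t)$. Disjoint blocks are independent under $\P_0$. So Lemma~\ref{lem:sandwich} gives
\begin{equation}\label{eq:blockup}
\limsup_k k^{-1}\log(T_k^*-T^*)\le\ell^{-1}\log(2\beta_+(t)).
\end{equation}

\emph{Reaching the middle of the strip.} We claim that
\begin{equation}\label{eq:middle}
\P(N>n_1,\ B/3\le D_{n_1}\le2B/3)>0
\end{equation}
for arbitrarily large $n_1$. Take $n$ large and condition on a history with $N>n$; such histories have positive probability. The gain from continuing is positive. So the chance of a discovery exceeds $1/\kappa$, and the expected remaining duration is at most $\kappa$. By Markov's inequality, that duration exceeds $\ell'=\lceil4\kappa^2\rceil$ with probability at most $1/(4\kappa)$.

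By Lemma~\ref{lem:posterior}(b), the chance that one of the next $\ell'$ outcomes exceeds $B/4$ in absolute value is at most $\ell'F_0(|Y|>B/4)+o(1)$. This is below $1/(4\kappa)$, because $F_0$ has exponential tails. So with positive probability a discovery is made by a step of size at most $B/4$. Just before that step, the experiment is running with $D<B/3$.

Choose $K\ge1$ with $F_0([-K,-1/K])>0$. For large $n$, each outcome in this interval increases $D$ by an amount in $[1/(2K),2K]$. From a running state with $D<B/3$, finitely many such outcomes bring $D$ into $[B/3,2B/3]$. By \eqref{eq:strip} there is no rejection on the way. This proves \eqref{eq:middle}.

\emph{Lower bound.} Decrease $c$ so that the event in \eqref{eq:middle} still has positive probability when we also require $\min_{1\le n\le n_1}G_n(S_n)\ge c$. By Donsker's theorem and compactness of the set of starting points, for large $\kappa$ and every $d\in[B/3,2B/3]$,
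\[
\P_0\Bigl(2\delta<\frac{d-W_j}{B}<1-2\delta\text{ for }j\le\ell,\ \ \frac25<\frac{d-W_\ell}{B}<\frac35\Bigr)\ge\frac{\beta_-(t)}2 .
\]
The acceptance threshold moves by at most $1$ over a block. So on this event, $D$ started from $d$ stays in $[0,(1-\delta)B]$ and ends the block in $[B/3,2B/3]$. Concatenating blocks, and using \eqref{eq:strip} and Lemma~\ref{lem:sandwich}, we get
\begin{equation}\label{eq:blocklow}
\liminf_k k^{-1}\log(T_k^*-T^*)\ge\ell^{-1}\log(\beta_-(t)/2).
\end{equation}
Choose $\delta$ small, then $t$ large, and then $T_0$ large. The theorem follows from \eqref{eq:bm}, \eqref{eq:blockup} and \eqref{eq:blocklow}.
\end{proof}

\subsection{Proofs from Section~\ref{sec:case}}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Constants $c,C>0$ depend only on $\alpha$ and may change from line to line. At a state $(n,x)$ with $n\ge0$ that is not a discovery, put
\[
t=n+n_0,\qquad\zeta=(x+n_0m_0)/\sqrt t,\qquad d=z-\zeta\ge0 .
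\]
The posterior is $\mathcal N(\zeta/\sqrt t,1/t)$, and $a_n-x=d\sqrt t$. We show that the index $\gamma$ of this state satisfies
\begin{equation}\label{eq:gindex}
\gamma\asymp\frac{1+t\min(d^2,d^{-2})}{\Phi(\zeta)} .
\end{equation}
The case $n=0$ is the formula for $T^*$. Probabilities without a subscript refer to this state.

\emph{Lower bound on $\gamma$.} Let $M$ be a rule. The posterior probability of $\{\mu\ge0\}$ is a martingale, so $\P(M=H)\le\Phi(\zeta)/(1-\alpha)$. Hence $\gamma\ge(1-\alpha)/\Phi(\zeta)$.

Next, embed the walk in a Brownian motion $W_u$ with drift $\mu$, and put $\zeta(u)=(\zeta\sqrt t+W_u)/\sqrt{t+u}$. The posterior mean at time $u$ is $\zeta(u)/\sqrt{t+u}$. So in terms of the innovation Brownian motion $X$,
\[
d\zeta(u)=\frac{\zeta(u)}{2(t+u)}\,du+\frac{dX_u}{\sqrt{t+u}} .
\]
Define $\psi(y)=0$ for $y\le\zeta$, and
\[
\psi(y)=2\int_\zeta^y\int_\zeta^ve^{(w^2-v^2)/2}\,dw\,dv\qquad\text{for }y>\zeta .
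\]
Then $\psi'$ is bounded and locally Lipschitz, and $\psi''(y)+y\psi'(y)=2\,\ind(y>\zeta)$ for $y\ne\zeta$. By It\^o's formula, the drift of $\psi(\zeta(u))$ is at most $1/t$. Optional stopping gives $\psi(z)\P(M=H)\le\E M/t$, so $\gamma\ge t\psi(z)$.

If $\zeta\ge-2$, the integrand is bounded below, so $\psi(z)\ge cd^2$; also $\Phi(\zeta)\ge c$. If $\zeta<-2$, restrict the integral to $v\in[-1,0]$ and $w\in[\zeta,\zeta+1/|\zeta|]$. This gives $\psi(z)\ge ce^{\zeta^2/2}/|\zeta|$, which is at least $c/(d^2\Phi(\zeta))$ by Mills' ratio and $d\ge|\zeta|$. Together these prove the lower bound in \eqref{eq:gindex}.

\emph{Random walk estimates.} Under $\P_v$ the steps are $\mathcal N(v,1)$. Let $\eta$ be the first time the walk is negative. For $v>0$, Wald's identity gives $v\,\E_{-v}\eta=\E_{-v}|W_\eta|$. This quantity is at least $\E_{-v}Y^-\ge1/3$. It is at most $\E_{-v}[-Y\mid Y<0]\le v+1$, since the normal law has decreasing mean residual life. The duality identity $\P_v(\eta=\infty)=1/\E_{-v}\eta$ and Sparre Andersen's formula $\P_0(\eta>j)=\binom{2j}{j}4^{-j}$ \citep[Chapter XII]{feller} now give
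\begin{equation}\label{eq:rw1}
\E_{-v}\eta\le1+\frac1v,\qquad\frac v{1+v}\le\P_v(\eta=\infty)\le3v,\qquad\P_0(\eta>j)\ge\frac1{2\sqrt j}.
\end{equation}
By Harris's inequality, increasing events of independent steps are positively correlated. So $\P_v(\eta>j,\,W_j\ge vj)\ge\P_v(\eta>j)/2$. The martingale $e^{-2vW_j}$ shows that from height at least $vj$, the walk stays nonnegative with probability at least $1-e^{-2v^2j}$. Hence $\P_v(\eta>j)\le Cv$ when $v\ge j^{-1/2}$. By monotonicity in $v$,
\begin{equation}\label{eq:rw2}
\P_v(\eta>j)\le C(j^{-1/2}+v^+)\qquad\text{for all }v\in\reals,\ j\ge1 .
\end{equation}

\emph{Upper bound on $\gamma$.} Let $m=\lfloor td^2\rfloor+1$ and $\delta\ge0$. Let $M$ be the minimum of $H$, $m$, and the first $j$ with $W_j+\delta j<0$. The boundary at time $m$ is $z\sqrt{t+m}-\zeta\sqrt t\le(z+1)\sqrt m$. Restricting to $\mu\ge0$ and using Harris's inequality, we get
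\begin{equation}\label{eq:succ}
\P(M=H)\ge\Phi(\zeta)\,\Phi(-z-1)\,\P_\delta(\eta>m).
\end{equation}
The walk $W_j+\delta j$ has drift $v=\mu+\delta$. Summing \eqref{eq:rw2} over $j<m$ gives
\begin{equation}\label{eq:cost}
\E[M\mid\mu]\le1+Cd\sqrt t+Ctd^2v^+ .
\end{equation}

If $\zeta\ge-1$, take $\delta=0$. Then $d\le z+1$ and $\E v^+\le C/\sqrt t$, so $\E M\le C\sqrt m$. By \eqref{eq:rw1} and \eqref{eq:succ}, $\P(M=H)\ge c/\sqrt m$. Hence $\gamma\le C(1+td^2)$, as required.

If $\zeta<-1$, then $d\asymp|\zeta|$, and we take $\delta=|\zeta|/(2\sqrt t)$. Then $v=(Q-|\zeta|/2)/\sqrt t$ with $Q$ standard normal. On $\{Q\le|\zeta|/4\}$ we have $v\le-\delta/2$, so $\E[M\mid\mu]\le1+2/\delta$ by \eqref{eq:rw1}. By \eqref{eq:cost}, the event $\{Q>|\zeta|/4\}$ contributes at most
\[
1+C\sqrt t\,\zeta^2e^{-\zeta^2/32}\le1+C/\delta
\]
to $\E M$. By \eqref{eq:rw1} and \eqref{eq:succ}, $\P(M=H)\ge c\,\Phi(\zeta)/(1+1/\delta)$. Hence
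\[
\gamma\le\frac{C(1+1/\delta)^2}{\Phi(\zeta)}\le\frac{C(1+t/d^2)}{\Phi(\zeta)} .
\]
This proves \eqref{eq:gindex}.

\emph{The width.} For $n\ge1$ we have $t\ge1$. Also $ce^{d^2/4}\le1/\Phi(z-d)\le Ce^{d^2}$. Treating $d\le1$ and $d>1$ separately in \eqref{eq:gindex} gives
\[
ct\,(e^{d^2/8}-1)\le\gamma\le C+Ct\,(e^{d^2}-1).
\]
The optimal policy continues exactly when $\gamma<T^*$. So for $T^*\ge2C$,
\[
\log\Bigl(1+\frac{T^*}{2Ct}\Bigr)\le\frac{(a_n-r_n)^2}t\le8\log\Bigl(1+\frac{T^*}{ct}\Bigr).
\]
By concavity of the logarithm, both sides are $\asymp\log(1+T^*/t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonterm}]
(a) At the state $(n,a_n)$, the next outcome is normal with mean $z/\sqrt{n+n_0}\ge a_{n+1}-a_n$. So it gives a discovery with probability at least $1/2$. Since $T^*>2$, the one-step rule has positive gain there, and by continuity at nearby states. Hence $r_n<a_n$ for all $n$. The vector $(S_1,\dots,S_k)$ has a positive density, so $\P(N>k)>0$.

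(b) Describe a state by its posterior $\mathrm{Beta}(u,v)$, where $u,v\ge1$. Let $J(u,v)$ be the mass that this law gives to $[0,q)$, and define $u_*(v)$ by $J(u_*(v),v)=\alpha$. The state is a discovery exactly when $u>u_*(v)$. The function $u_*$ is continuous and increasing. By concentration of the beta law, $u_*(v)/v\to q/(1-q)$ as $v\to\infty$.

With $\omega(u,v)=q^u(1-q)^v/\mathrm B(u,v)$, integration by parts gives
\[
J(u+1,v)=J(u,v)-\frac{\omega(u,v)}u,\qquad J(u,v+1)=J(u,v)+\frac{\omega(u,v)}v .
\]
Along $u=u_*(v)$ we have $\omega(u+i,v+1)/\omega(u,v)\to1$ for each fixed $i$. So for a fixed integer $j>q/(1-q)$ and large $v$,
\[
J(u+j,v+1)-\alpha=\omega(u,v)\Bigl(\frac1v-\frac{j+o(1)}u\Bigr)<0 .
\]
Hence $K=\sup_{v\ge1}(u_*(v+1)-u_*(v))$ is finite.

Call a state \emph{close} if $u_*(v)-K-1\le u\le u_*(v)$. From a close state, $\lceil K\rceil+2$ successes in a row give a discovery. Each has conditional probability at least $u/(u+v)$, which is bounded below because $u\ge\max(1,u_*(v)-K-1)$. So the index of every close state is at most a constant $T_1(q,\alpha)$. If $T^*>T_1$, the optimal policy continues at all close states.

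Every close state has a close successor: $(u+1,v)$ if $u+1\le u_*(v)$, and $(u,v+1)$ otherwise. The state just before a discovery is close, so the optimal policy visits a close state with positive probability. From there it runs for any given number of steps with positive probability.
\end{proof}

\subsection{Proofs of lemmas}
\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
The payoff $\kappa\,\ind(H\le j)-(j\wedge H)$ is bounded above. It is eventually constant if $H<\infty$, and tends to $-\infty$ otherwise. For such payoffs the Bellman equation holds, and it is optimal to stop as soon as stopping is at least as good as continuing \citep[Chapter 4]{crs}. The optimal rule has gain at least $-1$, so its mean is at most $\kappa+1$. By Markov's inequality, truncating it at $\ell$ loses at most $\kappa(\kappa+1)/\ell$.

If $\kappa>\gamma$, some rule has positive gain. If $\kappa=\gamma$, the supremum of the gains is zero. If $\kappa<\gamma$, every rule has negative gain, including the optimal one. This proves (a).

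It is enough to prove (b) for finite $\ell$, which we do by induction from $\Gamma^0_\kappa=0$. Let $\xi^y$ be the posterior after an outcome $y\in\cC$. Then $\Gamma_\kappa^\ell(\xi,h)=-1+\E_\xi v(Y)$, where
\[
v(y)=\begin{cases}\kappa,&y>h_1,\\ \Gamma_\kappa^{\ell-1}\bigl(\xi^y,(h_{j+1}-y)_j\bigr)^+,&y\le h_1 .\end{cases}
\]
By induction and $v\le\kappa$, the function $v$ is nondecreasing in $y$. For the same reasons, it does not decrease if $h$ is lowered or $\xi$ is tilted upward. An upward tilt also makes $\mu$, and hence $Y$, stochastically larger. This completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:posterior}]
Put $\bar A=A-I$ and $\Lambda_\delta=[\theta_--\delta,\theta_++\delta]$, for $\delta>0$ so small that $\Lambda_\delta\subset\Theta$. The prior charges both $\Lambda_\delta\cap\{\mu<0\}$ and $\Lambda_\delta\cap\{\mu\ge0\}$. By \eqref{eq:normal} and strict convexity:
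\begin{enumerate}
\item[(i)] $\bar A\ge0$ on the support of $\Pi$;
\item[(ii)] $\bar A(\mu)\ge c_\delta|\mu|$ outside $\Lambda_\delta$, for some $c_\delta>0$;
\item[(iii)] for each $\epsilon>0$ and all small $\delta$, $\bar A(\mu)\le\epsilon|\mu|/2$ at support points in $\Lambda_\delta$.
\end{enumerate}
In the gapless case, (iii) follows from $A(0)=A'(0)=0$. Otherwise it follows from $\bar A(\theta_\pm)=0$ and $\theta_\pm\ne0$.

\emph{Step 1: $a_n=o(n)$.} Fix $\epsilon>0$ with $\pm\epsilon\in\cC$, and integrate $e^{\mu x-n\bar A(\mu)}$ against $\Pi$. For $x=\epsilon n$, the integral over $\{\mu<0\}$ tends to $0$ by (i), and the integral over $\{\mu\ge0\}$ is bounded below by (iii). For $x=-\epsilon n$, the first integral tends to infinity by (iii), and the second is at most $1$. So for large $n$ we have $|a_n|<\epsilon n$, and $\Pi_{n,a_n}(\mu<0)=\alpha$ by continuity.

\emph{Step 2: concentration.} Let $x_n=o(n)$. By (ii), for each $\delta$ there is a $c>0$ such that
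\begin{equation}\label{eq:out}
\int_{\Lambda_\delta^c}e^{\mu x_n-n\bar A(\mu)}\,d\Pi\le e^{-cn}\qquad\text{for large }n .
\end{equation}
If $\phi$ is positive at the negative support points in $\Lambda_\delta$, then
\begin{equation}\label{eq:in}
\int_{\Lambda_\delta\cap\{\mu<0\}}\phi(\mu)\,e^{\mu x_n-n\bar A(\mu)}\,d\Pi\ge e^{-o(n)} .
\end{equation}
To see this, restrict the integral to a smaller $\Lambda_{\delta'}$, on which $\bar A$ is as small as we like.

By (i), \eqref{eq:out} and \eqref{eq:in}, $e^{nI}Z_n(x_n)=e^{o(n)}$. This proves (a), and shows that $\Pi_{n,x_n}(\Lambda_\delta^c)\to0$ for every $\delta$. With Step 1, it follows that $\Pi_{n,a_n}\to\xi_0$ weakly.

Now let $w_n\to w$. The posterior $\Pi_{n,a_n-w_n}$ also concentrates on $\Lambda_\delta$, and it is proportional to $e^{-\mu w_n}\Pi_{n,a_n}$. So it converges weakly to $\xi_w$. By Scheff\'e's lemma, $\mu\mapsto F_\mu^{\otimes\ell}$ is continuous in total variation. This proves (b).

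\emph{Step 3: increments.} Fix $\epsilon$ as in Step 1 and $\delta$ as in (iii). Let $\chi(\mu)=\alpha-\ind(\mu<0)$. A state is a discovery exactly when $\chi$ has positive posterior mean, and this mean is zero at $(n,a_n)$ for large $n$. So its mean at $(n+1,a_n\pm\epsilon)$ has the sign of
\[
\pm\int\phi_\pm(\mu)\,e^{\mu a_n-n\bar A(\mu)}\,d\Pi,\qquad\text{where }
\phi_\pm(\mu)=\pm\chi(\mu)\bigl(e^{\pm\epsilon\mu-\bar A(\mu)}-1\bigr).
\]
The functions $\phi_\pm$ are bounded because $\pm\epsilon\in\cC$. By (iii), they are nonnegative at support points in $\Lambda_\delta$, and positive at those other than $0$. By \eqref{eq:out} and \eqref{eq:in}, each integral is at least $e^{-o(n)}-Ce^{-cn}$, which is positive for large $n$. Hence $a_n-\epsilon\le a_{n+1}\le a_n+\epsilon$ for large $n$.
\end{proof}

\end{document}
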